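# THE NONCONVEX LOG–BARRIER METHOD WITHOUT MFCQ: EXACT PRIMAL–DUAL ORDERS UNDER QUADRATIC GROWTH AND 2–REGULARITY

Claude

*Autonomous unpublished manuscript*

We minimize the log-barrier function of a $C^2$ program, with parameter $s$, over a fixed neighborhood of a local solution. The solution is assumed to have quadratic growth and to be a limit of strictly feasible points. We do not assume MFCQ, strict complementarity or the existence of Lagrange multipliers. The barrier multipliers stay bounded if and only if a number $\kappa$, given by first and second derivatives, is negative. If MFCQ fails, the primal error and the norm of the multipliers have the exact orders $(s^{1/2},1)$, $(s^{1/2},s^{-1/2})$ and $(s,s^{-1})$ for $\kappa<0$, $\kappa=0$ and $\kappa>0$, respectively. The last two cases require 2-regular constraints, and the middle one also Lipschitz Hessians. In the first and the last case, after almost every small quadratic, respectively linear, perturbation of the objective, the minimizers lie on at most two $C^1$ trajectories and the rescaled multipliers converge.

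*Keywords:* log-barrier method, failure of constraint qualifications, quadratic growth, 2-regularity, barrier multipliers, exact convergence orders

*AMS Subject Classification:* 90C30, 90C51, 90C31, 65K10

## 1. INTRODUCTION

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be of class $C^2$. For the program

$$f(x)\to\min!\quad\text{subject to}\quad x\in G=\{x:\ g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

the log-barrier method solves, for $s\downarrow0$, the problems

$$F(x,s)=f(x)-s\sum_{i=1}^m\ln(-g_i(x))\to\min!\quad\text{subject to}\quad x\in G^0=\{x:\ g_i(x)<0\ \forall i\}.\tag{2}$$

A stationary point $x$ of (2) comes with the *barrier multipliers*

$$y_i=-s/g_i(x).\tag{3}$$

Let $x^*$ be a local minimizer of (1), $Y^*$ its set of Lagrange multipliers, and $H(y)$ the Hessian of the Lagrangian at $(x^*,y)$. The classical theory of Fiacco and McCormick [6] needs linearly independent active gradients. Grossmann, Klatte and Kummer [7, Theorem 2] work instead with three conditions:

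- the Mangasarian–Fromovitz constraint qualification (MFCQ);
- strict complementarity for some $y\in Y^*$;
- positivity of $u^TH(y)u$ for all critical directions $u\ne0$ and all $y\in Y^*$.

They prove that (2) has a locally unique stationary point $x(s)$. It is a minimizer with uniformly positive definite Hessian and is $C^1$ in $s$. The primal-dual error is $O(s)$, and $y(s)$ tends to the analytic center of $Y^*$. Wright and Orban [16] obtain closely related results, and the primal order $s^{1/2}$ when strict complementarity fails. Okuno [14] extends the strictly complementary case to nonlinear semidefinite programs.

All these results use MFCQ. Without a constraint qualification, Haeser, Hinder and Ye [9] obtain bounded multipliers at KKT points under convexity-type assumptions, but they shift the constraints by amounts of order $s$. Basu and Mohammad-Nezhad [3] prove existence, convergence and Hölder estimates of paths for polynomial and definable data.

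Our aim is to remove MFCQ from [7, Theorem 2] for the unmodified method and for data of finite smoothness. We also drop strict complementarity and weaken the second-order condition to quadratic growth. When MFCQ fails, the sign of the number $\kappa$ in (7) gives the following exact orders for the minimizers $x(s)$ of $F(\cdot,s)$ over a fixed neighborhood of $x^*$. The hypotheses are stated below.

| case | hypotheses | $\Vert x(s)-x^*\Vert$ | $\Vert y(s)\Vert$ |
|---|---|---|---|
| $\kappa<0$ | (H1) | $s^{1/2}$ | $1$ |
| $\kappa=0$ | (H1), (H2), (H3) | $s^{1/2}$ | $s^{-1/2}$ |
| $\kappa>0$ | (H1), (H2) | $s$ | $s^{-1}$ |

Section 2 compares the constraints with their quadratic Taylor polynomials. Section 3 proves the table, and shows under (H1) alone that $\kappa<0$ is necessary and sufficient for bounded multipliers. Section 4 treats limits, uniqueness and smooth trajectories for $\kappa\ne0$, and contains [7, Theorem 2] as a special case. For $\kappa=0$ we obtain only the orders.

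Several of our tools have a history. Parabolic arcs are standard in second-order theory [4], and 2-regularity is taken from the theory of irregular constraints, cf. [2, 11]. Expansions in $\sqrt s$ appear in [13]. Lemma 5 is a barrier analogue of Anitescu's theorem [1] that MFCQ and quadratic growth isolate a stationary point. The use of a model barrier problem follows [7], where the model is linear.

**Notation and hypotheses.** We normalize $x^*=0$ and $f(0)=0$. Let $I_0=\{1,\dots,p\}$, $p\ge1$, be the active set. The following is assumed throughout.

**(H1)** $0\in\operatorname{cl}G^0$, and there are $\gamma,\varepsilon>0$ with $f(x)\ge\gamma\|x\|^2$ for all $x\in G$, $\|x\|\le\varepsilon$.

We take $\varepsilon$ so small that the inactive constraints are negative for $\|x\|\le\varepsilon$, and put $G^\varepsilon=\{x\in G^0:\|x\|<\varepsilon\}$. The multipliers (3) of the inactive constraints are $O(s)$ there. From now on, $i$ ranges over $I_0$, and $g$, $y$ denote vectors in $\mathbb R^p$. Then

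$$F(x,s)=f(x)-s\ln P(x)+s\psi(x),\qquad P(x)=\prod_i(-g_i(x)),\tag{4}$$

where $\psi$ is $C^2$ on the closed $\varepsilon$-ball. Stationarity reads

$$\nabla f(x)+\sum_i y_i\nabla g_i(x)+s\nabla\psi(x)=0,\qquad y_ig_i(x)=-s.\tag{5}$$

Put $c=\nabla f(0)$ and $a_i=\nabla g_i(0)$, and let $A$ have the rows $a_i^T$. Thus $Y^*=\{y\ge0:A^Ty=-c\}$, which may be empty. Let $Q(u,d)\in\mathbb R^p$ have the components $Q_i(u,d)=\frac12u^T\nabla^2g_i(0)d$, and write $Q(u)=Q(u,u)$. The linearized cone, the critical cone and the set of normalized singular multipliers are

$$K=\{u:Au\le0\},\quad U^*=\{u\in K:c^Tu\le0\},\quad R=\Big\{r\ge0:A^Tr=0,\ \sum_i r_i=1\Big\}.\tag{6}$$

MFCQ says that $Au<0$ is solvable, or equivalently that $R=\emptyset$. In that case we set $\kappa=-\infty$. Otherwise,

$$\kappa=\min_{u\in U^*,\ \|u\|=1}\ \max_{r\in R}\ r^TQ(u),\tag{7}$$

with $\kappa=+\infty$ if $U^*=\{0\}$. Finally, let $T=\{u\in K:\ r^TQ(u)\le0\ \forall r\in R\}$. Two further hypotheses are used only where stated.

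**(H2)** *(2-regularity)* For each $u\in T\setminus\{0\}$ there is $d\in K$ with $r^TQ(u,d)<0$ for all $r\in R$.

**(H3)** The Hessians $\nabla^2g_i$ are Lipschitz near $0$.

MFCQ trivially implies (H2). Remark 1 shows that (H2) is generic, however degenerate the active gradients are.

A *stationary sequence* consists of solutions $(x^k,y^k,s_k)$ of (5) with $x^k\in G^0$, $x^k\to0$ and $s_k\downarrow0$. We omit the index $k$ and always write $\tau=\|x\|$. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The letter $C$ denotes positive constants that may change from line to line.

## 2. LOCALLY QUADRATIC PROBLEMS

Let $\tilde g(x)=Ax+Q(x)$. In this section we compare (1) with the problems

$$\prod_i(-\tilde g_i(x))\to\max!\quad\text{s.t.}\quad\tilde g(x)\le0,\quad c^Tx\le t,\quad\|x\|^2\le t\qquad(t>0).\tag{8}$$

We need three facts on linear inequalities [10, 15]. First, for $b\in\mathbb R^p$,

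$$Aw+b<0\ \text{ is solvable}\iff r^Tb<0\quad\forall r\in R,\tag{9}$$

and the same holds with $\le$ on both sides. Second, let

$$J=\{i:\ r_i>0\text{ for some }r\in R\}.$$

Then $a_i^Tu=0$ for $i\in J$ and $u\in K$, and some $u^0\in K$ satisfies $a_i^Tu^0<0$ for all $i\notin J$. Third, by Hoffman's bound, the distance to the solution set of a solvable linear system is at most a constant times the residual.

We put

$$\nu_i=2\ \ (i\in J),\qquad\nu_i=1\ \ (i\notin J),\qquad\nu=\sum_i\nu_i.$$

So $\nu>p$ exactly when MFCQ fails. Lemmas 1 and 2 also hold with $\tilde g$ in place of $g$, since both maps have the same $A$ and $Q$.

**Lemma 1.** As $x\to0$ with $x\ne0$ and $g(x)\le0$,

$$\operatorname{dist}(x,K)=O(\tau^2),\qquad-g_i(x)=O(\tau^{\nu_i}),\qquad\operatorname{dist}(x/\tau,T)\to0.$$

*Proof.* Since $a_i^Tx\le C\tau^2$ for all $i$, Hoffman's bound gives the first estimate. For $r\in R$ we have

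$$\sum_ir_ig_i(x)=r^TQ(x)+o(\tau^2),$$

and every term on the left is nonpositive. Hence $g_i(x)=O(\tau^2)$ whenever $r_i>0$, and every accumulation point $u$ of $x/\tau$ satisfies $u\in K$ and $r^TQ(u)\le0$. For $i\notin J$, the estimate $g_i(x)=O(\tau)$ is trivial. □

The next lemma supplies a substitute for the Mangasarian–Fromovitz direction.

**Lemma 2.** Suppose (H2). There are $\delta,C_0>0$ with the following property. If $0<\rho=\|z\|\le\delta$ and $\operatorname{dist}(z/\rho,T)\le\delta$, then some $e$ with $\|e\|\le C_0$ satisfies, for all $i$ and all $\alpha\in[0,\delta\rho]$,

$$\nabla g_i(z+\alpha e)^Te\le-\rho^{\nu_i-1},\qquad\text{and hence}\qquad g_i(z+\alpha e)\le g_i(z)-\alpha\rho^{\nu_i-1}.\tag{10}$$

*Proof.* Fix a unit vector $u\in T$ and take $d$ from (H2). Adding a small positive multiple of $u^0$, we also achieve $a_i^Td<0$ for $i\notin J$. By (9), there is $w$ with $Aw+2Q(u,d)<0$. After scaling $(d,w)$,

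$$a_i^Td\le-2\quad(i\notin J),\qquad a_i^Td=0,\quad a_i^Tw+2Q_i(u,d)\le-2\quad(i\in J).$$

Put $e=d+\rho w$ and $\xi=z+\alpha e$. Uniformly for $0\le\alpha\le\rho$,

$$\nabla g_i(\xi)^Te=a_i^Td+\rho\big(a_i^Tw+2Q_i(\xi/\rho,d)\big)+o(\rho).$$

So there is $\delta_u>0$ such that (10) holds whenever $\rho$, $\alpha/\rho$ and $\|z/\rho-u\|$ are at most $\delta_u$. Finitely many of the open balls with centers $u$ and radii $\delta_u/2$ cover the unit vectors of $T$. This yields $\delta$ and $C_0$. □

**Lemma 3.** Suppose (H2) and (H3). Let $x\neq0$, $g(x)\le0$ and $\lambda\ge1$, and let $\lambda\tau$ be sufficiently small. Then there is $x'$ with

$$\|x'-\lambda x\|\le C(\lambda\tau)^2,\qquad g_i(x')\le\lambda^{\nu_i}g_i(x)\quad\forall i,$$

where $C$ does not depend on $x$ and $\lambda$.

*Proof.* Let $\tilde x$ be the projection of $x$ onto $K$, and put $z=\lambda\tilde x+\lambda^2(x-\tilde x)$. By Lemma 1, $z=\lambda x+O((\lambda\tau)^2)$. In particular, $\|z\|\asymp\lambda\tau$, and $z/\|z\|$ is close to $T$.

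For $i\in J$ we have $a_i^T\tilde x=0$. So $a_i^Tz=\lambda^2a_i^Tx$, while $Q_i(z)=\lambda^2Q_i(x)+O((\lambda\tau)^3)$. Using (H3) for $i\in J$ and a first-order expansion for $i\notin J$, we obtain

$$g_i(z)=\lambda^{\nu_i}g_i(x)+O\big((\lambda\tau)^{\nu_i+1}\big)\quad\forall i.$$

Lemma 2, with $\alpha$ a large fixed multiple of $(\lambda\tau)^2$, compensates the error terms. □

For $t>0$ define

$$M(t)=\max\{P(x):\ x\in G,\ \|x\|\le\varepsilon,\ f(x)\le t\}.$$

**Theorem 1.** Suppose (H1), (H2) and (H3). Then $M(t)\asymp t^\theta$ as $t\downarrow0$, for some rational $\theta>0$. If $\kappa=0$, then $\theta\le(\nu+p)/2<\nu$.

*Proof.* Let $\tilde M(t)$ be the optimal value of (8), and let $t$ be small. If $x\ne0$ is feasible in the definition of $M(t)$, then $\tau^2\le t/\gamma$, $c^Tx\le Ct$ and $\tilde g(x)=g(x)+O(\tau^3)$. Apply Lemma 2 to $\tilde g$ at $z=x$, with $\alpha$ a large fixed multiple of $\tau^2$. This gives $x'=x+O(\tau^2)$ with $\tilde g(x')\le g(x)$. Therefore $M(t)\le\tilde M(Ct)$.

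Conversely, if $x\ne0$ is feasible for (8), Lemma 2 gives $x'=x+O(\tau^2)$ with $g(x')\le\tilde g(x)$ and $f(x')\le Ct$. Therefore $\tilde M(t)\le M(Ct)$.

Since $0\in\operatorname{cl}G^0$, the function $M$ is positive, and hence so is $\tilde M$. Moreover, $\tilde M(t)\to0$, and $\tilde M$ is semialgebraic by the Tarski–Seidenberg theorem. By its Puiseux expansion, a positive semialgebraic function of $t\downarrow0$ is asymptotic to a positive multiple of a rational power of $t$, cf. [5]. This proves the first assertion.

Let $\kappa=0$. Then $\nu>p$, and $T\cap U^*$ contains a unit vector $u$. By the weak form of (9), there is $w$ with $Aw+Q(u)\le0$. For small $\rho>0$, the point $z=\rho u+\rho^2w$ satisfies $g_i(z)\le C\rho^3$ and $f(z)\le C\rho^2$. Lemma 2, with $\alpha$ a large fixed multiple of $\rho^2$, gives $z'$ with

$$g_i(z')\le-\rho^{\nu_i+1}\quad\forall i,\qquad f(z')\le C\rho^2.$$

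Thus $M(C\rho^2)\ge\rho^{\nu+p}$, and so $2\theta\le\nu+p$. □

**Remark 1.** *For arbitrary $g$, the constraints $g_i(x)+\beta\|x\|^2\le0$ satisfy (H2) for all but finitely many $\beta\in\mathbb R$.*

Indeed, let (H2) fail at a unit vector $u\in T$. The minimax theorem gives $r\in R$ with $r^TQ(u,d)\ge0$ for all $d\in K$. Taking $d=u$ shows $r^TQ(u)=0$. Thus $u$ minimizes $d\mapsto r^TQ(u,d)$ on $K$, and $r$ maximizes $r'\mapsto r'^TQ(u)$ on $R$. So $0$ is a critical value of the polynomial $r^TQ(u)$ on one of the finitely many manifolds

$$\{u\in\operatorname{ri}K':\|u\|=1\}\times\operatorname{ri}R',$$

where $K'$ and $R'$ are faces of $K$ and $R$. A polynomial has finitely many critical values on a semialgebraic manifold [5], and the perturbation adds the constant $\beta$ on each of these manifolds.

## 3. THE NONLINEAR PROBLEM

We now minimize $F(\cdot,s)$ on $G^\varepsilon$. Our main result is the following.

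**Theorem 2.** Suppose (H1). For small $s$, the function $F(\cdot,s)$ has global minimizers on $G^\varepsilon$. Let $x(s)$ be any of them, with multipliers $y(s)$. Then $x(s)\to x^*$, and the following holds.

(i) If $\kappa<0$, then $Y^*\ne\emptyset$, $y(s)$ is bounded, and

$$\|x(s)-x^*\|+\operatorname{dist}(y(s),Y^*)=O(s^{1/2}).$$

If moreover MFCQ fails, then $\|x(s)-x^*\|\asymp s^{1/2}$ and $\|y(s)\|\asymp1$.

(ii) If $\kappa\ge0$, then $\|y\|\to\infty$ along every stationary sequence. In particular, $\|y(s)\|\to\infty$.

(iii) If $\kappa=0$ and (H2), (H3) hold, then $\|x(s)-x^*\|\asymp s^{1/2}$ and $\|y(s)\|\asymp s^{-1/2}$.

(iv) If $\kappa>0$ and (H2) holds, then every stationary sequence, and in particular $(x(s),y(s))$, satisfies

$$\|x-x^*\|\asymp s,\qquad y_i\asymp s^{-1}\quad(i\in J),\qquad y_i\asymp1\quad(i\in I_0\setminus J).$$

We prepare the proof by four lemmas. None of them uses (H2).

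**Lemma 4.** For small $s$, global minimizers of $F(\cdot,s)$ on $G^\varepsilon$ exist. They are stationary and tend to $0$.

*Proof.* On $\{x\in G^0:\|x\|\le\varepsilon\}$ we have $F(x,s)\ge\gamma\tau^2-Cs$, and $F(x,s)\to\infty$ as $P(x)\to0$. So the minimum over this set is attained. For any fixed $\bar x\in G^\varepsilon$, every minimizer satisfies $\gamma\tau^2\le F(\bar x,s)+Cs$. The right-hand side tends to $f(\bar x)$, which can be made arbitrarily small by (H1). Hence the minimizers tend to $0$ and eventually lie in the open set $G^\varepsilon$. □

**Lemma 5.** If a stationary sequence has bounded multipliers, then $Y^*\ne\emptyset$ and

$$\tau^2=O(s),\qquad f(x)=O(s),\qquad\operatorname{dist}(y,Y^*)=O(\tau).$$

*Proof.* We have $s=-y_ig_i(x)=O(\tau)$, so (5) gives $c+A^Ty=O(\tau)$. Hence the accumulation points of $y$ lie in $Y^*$, and Hoffman's bound gives the last estimate. Multiplying (5) by $x$ yields

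$$f(x)=ps+O(\tau^2).\tag{11}$$

It remains to prove $\tau^2=O(s)$. If this fails, then $s=o(\tau^2)$ and $x/\tau\to u\in K$ along a subsequence. By (11), $c^Tu=0$. Every $C^2$ function $\chi$ with $\chi(0)=0$ satisfies

$$\nabla\chi(x)^T(2x-\tau u)=2\chi(x)-\tau\nabla\chi(0)^Tu+o(\tau^2).$$

Multiplying (5) by $2x-\tau u$ therefore gives

$$2f(x)=2ps+\tau\,y^TAu+o(\tau^2)\le o(\tau^2),$$

because $y\ge0$ and $Au\le0$. This contradicts (H1). □

**Lemma 6.** If $\kappa<0$, the multipliers of the global minimizers are bounded as $s\downarrow0$.

*Proof.* By (7) and (9), there are $u\in U^*$ and $w$ with $Aw+Q(u)<0$. Under MFCQ, take $u=0$. Replacing $(u,w)$ by $(\rho u,\rho^2w)$ with large $\rho$, we may assume $a_i^Tw+Q_i(u)\le-2$ for all $i$.

We compare $x=x(s)$ with

$$x'=\lambda x+\sqrt s\,u+sw,\qquad\lambda=\frac{\beta s}{s+\tau^2},\qquad0<\beta\le\tfrac12.$$

Since $\lambda\tau^2\le\beta s$ and $\lambda\tau\le\beta\sqrt s$, we have $x'=O(\sqrt s)$ and

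$$\lambda Ax=\lambda g(x)+O(\beta s),\qquad Q(x')=sQ(u)+O(\beta s)+o(s),$$

with constants independent of $\beta$. Fix $\beta$ small enough. Using $Au\le0$ and $c^Tu\le0$, we obtain for small $s$

$$g_i(x')\le\lambda g_i(x)-s\quad\forall i,\qquad f(x')\le\lambda f(x)+Cs.$$

Thus $x'\in G^\varepsilon$ and $g_i(x')/g_i(x)\ge\lambda+y_i$. The inequality $F(x,s)\le F(x',s)$ now gives

$$\frac{f(x)}{2s}+\sum_i\ln(\lambda+y_i)\le C.\tag{12}$$

With $\omega=\tau^2/s$, it follows from (H1) that

$$\tfrac12\gamma\omega+p\ln\frac{\beta}{1+\omega}\le C.$$

So $\omega$ is bounded, and $\lambda$ is bounded away from $0$. All terms in (12) are then bounded below, and hence each $y_i$ is bounded above. □

**Lemma 7.** Let $\kappa\ge0$, and let a stationary sequence satisfy $f(x)=O(s)$. Then $\|y\|\to\infty$. Under (H3), $\|y\|\ge s^{-1/2}/C$.

*Proof.* By (H1), $\tau^2=O(s)$. So $c^Tx\le Cs$ and $a_i^Tx\le Cs$ for all $i$. Hoffman's bound gives $\tilde u\in U^*$ with $x-\tilde u=O(s)$, and therefore $Q(x)-Q(\tilde u)=O(s^{3/2})$. Since $\kappa\ge0$, some $r\in R$ satisfies $r^TQ(\tilde u)\ge0$. Then

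$$\frac{s}{\max_iy_i}\le\sum_ir_i\frac{s}{y_i}=-r^Tg(x)\le Cs^{3/2}+\|g(x)-\tilde g(x)\|.$$

The last term is $o(s)$, and it is $O(s^{3/2})$ under (H3). □

**Completing the proof of Theorem 2.** Existence and convergence follow from Lemma 4.

*Part (i).* Lemmas 6 and 5 give boundedness and the upper estimate. If MFCQ fails, take $i\in J$. By Lemma 1,

$$s/y_i=-g_i(x)\le C\tau^2.$$

Since $y_i$ is bounded, this gives $s=O(\tau^2)$. Since $\tau^2=O(s)$, it also gives $y_i\ge1/C$.

*Part (ii).* If the multipliers were bounded along a subsequence, Lemma 5 would give $f(x)=O(s)$ there. This contradicts Lemma 7.

For the remaining parts, note that under (H2) every stationary sequence satisfies

$$\sum_iy_i\tau^{\nu_i-1}\le C.\tag{13}$$

This follows on multiplying (5) by the vector $e$ of Lemma 2 for $z=x$.

*Part (iii).* Let $x=x(s)$ and $t=f(x)$. Then $t>0$ and $t\to0$. We use $P(x)\le M(t)$ and compare $x$ with a point at which $M(s)$ is attained. By Theorem 1,

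$$t-\theta s\ln t-Cs\ \le\ F(x,s)\ \le\ -\theta s\ln s+Cs.$$

Hence $t/s-\theta\ln(t/s)\le C$, and so $t\asymp s$. The right inequality and (4) also bound $P(x)$ from below. Thus

$$f(x)\asymp s,\qquad P(x)\ge s^\theta/C.\tag{14}$$

In particular, $\tau^2=O(s)$. By Lemma 1, $P(x)\le C\tau^\nu$, so $\tau\ge s^{\theta/\nu}/C$. As $\theta<\nu$, we conclude that $s/\tau\to0$.

We claim that $\lambda=s/\tau^2$ is bounded, and may assume $\lambda\ge1$. Since $\lambda\tau=s/\tau\to0$, Lemma 3 applies. It gives feasible points $x'\to0$ with

$$P(x')\ge\lambda^\nu P(x),\qquad f(x')\le\lambda f(x)+C\lambda^2\tau^2\le C\lambda s.$$

Here $\lambda s=(s/\tau)^2\to0$. Theorem 1 and (14) therefore yield

$$\lambda^\nu s^\theta\le C\,M(C\lambda s)\le C\lambda^\theta s^\theta.$$

Because $\nu>\theta$, the claim follows, and $\tau\asymp s^{1/2}$. Now (13) gives $\|y\|=O(s^{-1/2})$, and Lemma 7 gives the reverse bound.

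*Part (iv).* Since $\kappa>0$, we have $c^Tu>0$ for all $u\in T\setminus\{0\}$. By Lemma 1 and (H1),

$$f(x)\ge\tau/C\qquad(x\in G,\ \tau\le\varepsilon).\tag{15}$$

Consider a stationary sequence. From (13) and Lemma 1 we get $s=-y_ig_i(x)=O(\tau)$. Let $\tilde x=x+O(\tau^2)$ be the projection of $x$ onto $K$. As $a_i^T\tilde x=0$ for $i\in J$, Taylor's formula gives

$$\nabla g_i(x)^T(2x-\tilde x)=\nu_ig_i(x)+o(\tau^{\nu_i}),\qquad\nabla f(x)^T(2x-\tilde x)=f(x)+o(\tau).$$

Multiplying (5) by $2x-\tilde x$ and using (13), we obtain $f(x)=\nu s+o(\tau)$. With (15), this shows $\tau=O(s)$, so $\tau\asymp s$. Finally, (13) gives $y_i\le Cs^{1-\nu_i}$, and Lemma 1 gives $y_i=-s/g_i(x)\ge s^{1-\nu_i}/C$. □

## 4. LIMITS AND TRAJECTORIES

In this section we suppose (H1) and either $\kappa<0$, or $\kappa>0$ and (H2). Define an index set $B$, a scale $\rho$ and a function $\varphi_0$ by

$$\begin{aligned}
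\kappa<0:&\quad B=\{i:y_i>0\text{ for some }y\in Y^*\},&&\rho=\sqrt s,&&\varphi_0(u,w)=c^Tw+\tfrac12u^T\nabla^2f(0)u,\\
\kappa>0:&\quad B=J,&&\rho=s,&&\varphi_0(u,w)=c^Tu.
\end{aligned}$$

In the first case $J\subset B$, because $Y^*+R\subset Y^*\neq\emptyset$, and $B=I_0$ means strict complementarity.

Let $V=\{u:a_i^Tu=0\ \forall i\in B\}$. The *coordinates* of $x$ are the unique $(u,w)\in V\times V^\perp$ with $x=\rho u+\rho^2w$. Put

$$h_i(u,w)=-a_i^Tw-Q_i(u),\quad k_i=2\quad(i\in B),\qquad h_i(u,w)=-a_i^Tu,\quad k_i=1\quad(i\notin B).$$

The limit problem is

$$\varphi(u,w)=\varphi_0(u,w)-\sum_i\ln h_i(u,w)\to\min!\quad\text{on}\quad D=\{(u,w)\in V\times V^\perp:\ h(u,w)>0\}.\tag{16}$$

We call a stationary sequence *admissible* if $\kappa>0$ or if its multipliers are bounded. By Theorem 2, sequences of global minimizers are admissible. Under MFCQ, every stationary sequence is admissible by (13).

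**Theorem 3.** Suppose (H1) and either $\kappa<0$, or $\kappa>0$ and (H2).

(i) The coordinates of an admissible sequence eventually stay in a compact subset of $D$. Each accumulation point $\zeta$ is stationary for $\varphi$, and $\rho^{k_i}y_i/s\to1/h_i(\zeta)$ along the corresponding subsequence. For sequences of global minimizers, $\zeta$ solves (16).

(ii) Let $\nabla\varphi(\zeta)=0$, and let $\nabla^2\varphi(\zeta)$ be positive definite. For small $s$, exactly one stationary point $x_\zeta(s)$ of $F(\cdot,s)$ has its coordinates in a fixed small ball around $\zeta$. These coordinates tend to $\zeta$, the map $x_\zeta(\cdot)$ is $C^1$, and $\nabla^2F(x_\zeta(s),s)$ is uniformly positive definite.

If, in addition, $\zeta$ is the only stationary point of $\varphi$, and $\kappa>0$ or MFCQ holds, then $x_\zeta(s)$ is the only stationary point in $G^\varepsilon$ for small $\varepsilon$ and $s$.

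(iii) Let MFCQ fail. Add $\frac12x^TEx$, with symmetric $E$, to $f$ if $\kappa<0$, and add $b^Tx$ if $\kappa>0$. For almost every small $E$, respectively $b$, the perturbed problem has the following properties.

- If $\kappa<0$ and $B=I_0$, the global minimizers for small $s$ lie on two trajectories as in (ii). Otherwise they are unique and form one such trajectory.
- For every choice of global minimizers, $y(s)$ converges if $\kappa<0$, and $s\,y(s)$ converges if $\kappa>0$.

*Proof.* As functions of $(u,w)$,

$$-g_i(x)/\rho^{k_i}\to h_i,\qquad f(x)/s\to\varphi_0,\qquad\psi(x)\to\psi(0)\tag{17}$$

in the $C^2$ norm on bounded sets. Indeed, the Hessians converge uniformly by the chain rule, and the values and gradients at the origin converge. For the gradients we use $a_i\perp V$ for $i\in B$, and $c\perp V$ if $\kappa<0$. Consequently,

$$\varphi_s(u,w):=\frac{F(\rho u+\rho^2w,s)}{s}+\sum_ik_i\ln\rho-\psi(0)\ \to\ \varphi(u,w)\tag{18}$$

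in the $C^2$ norm on compact subsets of $D$.

*Part (i).* We first show

$$\tau=O(\rho),\qquad-g_i(x)\asymp\rho^{k_i}\quad\forall i.\tag{19}$$

For $\kappa>0$, this is Theorem 2 (iv). Let $\kappa<0$. Lemma 5 gives $\tau=O(\rho)$, $f(x)=O(s)$, and $y_i=O(\rho)$ for $i\notin B$. Since $y$ is bounded and $-g_i(x)=s/y_i$, the lower bounds in (19) follow. The upper bound is trivial for $i\notin B$. For $i\in B$, choose $y^*\in Y^*$ with $y_i^*>0$. Then $f(x)+y^{*T}g(x)=O(\tau^2)$ gives $-g_i(x)=O(s)$.

By (19), $u$ is bounded. For $i\in B$, we have $\rho^2a_i^Tw=g_i(x)+O(\tau^2)=O(\rho^2)$. Since these $a_i$ span $V^\perp$, $w$ is bounded as well. By (17) and (19), all $h_i(u,w)$ are eventually bounded below by a positive constant. This proves compactness.

The other assertions follow from (17) and (18). For global minimizers, pass to the limit in $\varphi_s(u,w)\le\varphi_s(\zeta')$ with arbitrary fixed $\zeta'\in D$.

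*Part (ii).* On a small closed ball around $\zeta$, (18) shows that $\nabla^2\varphi_s$ is uniformly positive definite for small $s$. The minimizer of $\varphi_s$ on this ball tends to $\zeta$, and it is the only stationary point there. For $d=\rho u'+\rho^2w'$ with $\zeta'=(u',w')\in V\times V^\perp$,

$$d^T\nabla^2F\,d=s\,\zeta'^T\nabla^2\varphi_s\,\zeta'\ \ge\ \frac{s}{C\rho^2}\|d\|^2\ \ge\ \frac{\|d\|^2}{C}.$$

The implicit function theorem and local uniqueness show that $x_\zeta(\cdot)$ is $C^1$.

If the last assertion of (ii) failed, there would be a stationary sequence with $x\ne x_\zeta(s)$. It is admissible, so its coordinates tend to $\zeta$ by (i). This contradicts local uniqueness.

*Part (iii).* Small perturbations preserve (H1) and the sign of $\kappa$; for $\kappa>0$, use (15) and the positivity of $c^Tu$ on $T\setminus\{0\}$. They leave (H2), $B$ and $D$ unchanged, and add $\frac12u^TEu$ or $b^Tu$ to $\varphi$.

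On $D$ we have $u\neq0$, since $0<r^Th(u,w)=-r^TQ(u)$ for $r\in R$. So the derivative of $\nabla\varphi$ with respect to $E$ or $b$ has range $V\times\{0\}$. Moreover, $\nabla^2_{ww}\varphi=\sum_{i\in B}h_i^{-2}a_ia_i^T$ is positive definite on $V^\perp$. Thus $\nabla\varphi$ is a smooth submersion in the variables and the parameter jointly. By the parametric transversality theorem [8], for almost every parameter all stationary points of $\varphi$ have nonsingular Hessians.

The optimal value of (16) is concave in the parameter, and it is finite and attained by (i). So it is differentiable almost everywhere. Each solution $(u,w)$ provides the supergradient $\frac12uu^T$, respectively $u$. Hence, for almost every parameter, $u$ is unique up to sign if $\kappa<0$, and unique if $\kappa>0$. By strict convexity, $u$ determines $w$.

If $B\ne I_0$, the conditions $a_i^Tu<0$ for $i\notin B$ fix the sign. If $\kappa<0$ and $B=I_0$, then $\varphi$ and $h$ are even in $u$, and there are exactly two solutions $(\pm u,w)$, with the same value of $h$. Now (i) and (ii) give the assertions. □

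**Remark 2.** Let $\kappa<0$, and let $(\bar u,\bar w)$ be stationary for $\varphi$. The associated multiplier is $\bar y_i=1/h_i(\bar u,\bar w)$ for $i\in B$, and $\bar y_i=0$ otherwise. The equation $\nabla_w\varphi=0$ says that $\bar y\in Y^*$. The identities $1/\bar y_i+Q_i(\bar u)=-a_i^T\bar w$, $i\in B$, are the optimality conditions of

$$\sum_{i\in B}\ln y_i+y^TQ(\bar u)\to\max!\quad\text{subject to}\quad y\in Y^*.\tag{20}$$

This problem replaces the analytic center, which does not exist when $Y^*$ is unbounded. If $B=I_0$, the equation $\bar u^T\nabla_u\varphi=0$ reads

$$\bar u^TH(\bar y)\bar u=0.\tag{21}$$

We can now recover [7, Theorem 2]. Its hypotheses imply (H1), $B=I_0$ and $V=U^*$, and (21) forces $\bar u=0$. So $\varphi$ has a single stationary point, and $\bar y$ is the analytic center. The Hessian of $\varphi$ there is block diagonal, with the positive definite blocks $H(\bar y)|_V$ and $\nabla^2_{ww}\varphi$. Hence Theorem 3 (ii) applies. Finally, $\nabla F(s\bar w,s)=O(s)$ gives $\nabla\varphi_s(0,\bar w)=O(\sqrt s)$. By strong convexity, the coordinate $u$ of $x(s)$ is $O(\sqrt s)$. Thus $x(s)=O(s)$, and Lemma 5 gives $\operatorname{dist}(y(s),Y^*)=O(s)$.

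**Remark 3.** For the simplest failure of MFCQ, dual convergence needs no perturbation. Let $-\infty<\kappa<0$, $B=I_0$ and $\operatorname{rank}A=p-1$. Then $R=\{r\}$, and $Y^*$ is a half-line with direction $r$. *In this case $y(s)$ converges to the last point of the half-line at which $H(y)$ is positive semidefinite on $V$.*

To see this, let $(\bar u,\bar w)$ solve (16). We have $\varphi_0=\frac12u^TH(\bar y)u+\bar y^Th$. If $u\in V$ and $r^TQ(u)=r^TQ(\bar u)$, then some $w$ satisfies $h(u,w)=h(\bar u,\bar w)$, because $A$ has range $r^\perp$. Optimality and (21) give $u^TH(\bar y)u\ge0$. By homogeneity, this holds on the open cone $\{u\in V:r^TQ(u)<0\}$, which contains $\bar u$. So the quadratic form has a local minimum at $\bar u$ and is positive semidefinite on $V$. On the other hand, $\bar u^TH(\bar y+\beta r)\bar u<0$ for all $\beta>0$. This determines $\bar y$, and Theorem 3 (i) gives convergence.

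We close with examples of the three cases and of the limits of the results.

**Example 1.** Let $g_1=x_1^2-x_2^2$, $g_2=-x_2$ and $f=\alpha x_2+\beta x_1+\|x\|^2$ with $\alpha\ge|\beta|$. Then $R=\{(1,0)\}$, and (H1)–(H3) hold, with $d=(0,1)$ in (H2).

- For $\alpha=\beta=0$ we have $\kappa<0$, $x(s)=(0,\sqrt{3s/2})$ and $y_1=2/3$.
- For $\alpha=\beta=1$ we have $\kappa=0$, $x_2+x_1\sim s$, $x_2-x_1\sim\sqrt{2s}$ and $y_1\sim(2s)^{-1/2}$.
- For $\alpha=1$, $\beta=0$ we have $\kappa>0$, $x_1=0$, $x_2\sim3s$ and $y_1\sim1/(9s)$.

Whenever $\alpha>|\beta|$, the function $\varphi=c^Tu-\ln(u_2-u_1)-\ln(u_2+u_1)-\ln u_2$ has a positive definite Hessian. So there is a locally unique $C^1$ trajectory with primal error of order $s$, although $Y^*=\emptyset$ for $\beta\ne0$.

**Example 2.** Let $g_{1,2}=\pm x_2-x_1^2$ and $f=x_1^2+\beta x_2$ with $|\beta|<1$. Here $\kappa=-1$. There are two global minimizers, with $x_1=\pm\sqrt{2s/(1-\beta^2)}$. Both have $y=\frac12(1-\beta,1+\beta)$, as Remark 3 predicts. So the second trajectory in Theorem 3 (iii) cannot be excluded.

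Nor can the exceptional parameters be excluded. In $\mathbb R^2$, take $f=\|x\|^2$ and $g_i=-\|x\|^2-(v_i^Tx)^2$, with three unit vectors $v_i$ at mutual angles $2\pi/3$. The global minimizers are $\sqrt s\,u$, with $u$ in a fixed set. Their three multipliers do not depend on $s$ and are not all equal. Rotation by $2\pi/3$ permutes them cyclically, so some choices of $y(s)$ do not converge.

**Example 3.** Condition (H2) cannot be omitted from Theorem 2 (iii) and (iv). Let $n=1$, and let $k\ge4$ be an integer. For $f=x^2$ and $g_1=-x^k$, we have $\kappa=0$ and $y_1\asymp s^{1-k/2}$. For $f=x$, $g_1=-x$ and $g_2=-x^k$, we have $\kappa=+\infty$ and $y_2\asymp s^{1-k}$.

**Example 4.** Quadratic growth cannot be replaced by quartic growth in Theorem 2 (i). Take

$$f=x_1^2+x_2^4,\qquad g_{1,2}=\pm x_1x_2-x_1^2-x_2^6,\qquad g_3=g_4=g_5=-\|x\|^2.$$

The direction $u=(1,0)$ shows $\kappa<0$. Every feasible point satisfies $|x_2|\le2|x_1|$ or $|x_1|\le2|x_2|^5$. Near $0$, we have $P=O(f^5)$ in the first region. In the second, $-g_1=O(f^{3/2})$ and $P=O(f^{9/2})$, with $P=f^{9/2}$ on $x_1=0$. So $M(t)\asymp t^{9/2}$, and the derivation of (14) applies with $\theta=9/2$. Hence $x(s)$ lies in the second region for small $s$, and $y_1(s)\ge s^{-1/2}/C$.

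## REFERENCES

[1] M. Anitescu: Degenerate nonlinear programming with a quadratic growth condition. SIAM J. Optim. *10* (2000), 1116–1135.

[2] A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov: Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications. Math. Programming *114* (2008), 37–68.

[3] S. Basu and A. Mohammad-Nezhad: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565.

[4] A. Ben-Tal: Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. *31* (1980), 143–165.

[5] J. Bochnak, M. Coste, and M.-F. Roy: Real Algebraic Geometry. Springer, Berlin 1998.

[6] A. V. Fiacco and G. P. McCormick: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York 1968.

[7] C. Grossmann, D. Klatte, and B. Kummer: Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ. Kybernetika *40* (2004), 571–584.

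[8] V. Guillemin and A. Pollack: Differential Topology. Prentice-Hall, Englewood Cliffs 1974.

[9] G. Haeser, O. Hinder, and Y. Ye: On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. arXiv:1707.07327.

[10] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[11] A. F. Izmailov and M. V. Solodov: Optimality conditions for irregular inequality-constrained problems. SIAM J. Control Optim. *40* (2001), 1280–1295.

[12] A. F. Izmailov and M. V. Solodov: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Programming *126* (2011), 231–257. (The limit in Remark 3 is a critical multiplier in the sense of this paper.)

[13] K. Jittorntrum and M. R. Osborne: Trajectory analysis and extrapolation in barrier function methods. J. Austral. Math. Soc. Ser. B *20* (1978), 352–369.

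[14] T. Okuno: Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838.

[15] A. Schrijver: Theory of Linear and Integer Programming. Wiley, Chichester 1986.

[16] S. J. Wright and D. Orban: Properties of the log-barrier function on degenerate nonlinear programs. Math. Oper. Res. *27* (2002), 585–613.
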